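\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\wn}[1]{[\![#1]\!]}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Sharp Worst-case Constants in Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic linear bandits in dimension $d$ with an arbitrary fixed set of arms, and ask how hard the hardest set is. The answer was known up to universal factors. We determine the leading constant, as $d$ grows, in two settings. In pure exploration with Gaussian noise of variance $\sigma^2$, the minimax simple regret after $n\gg d$ rounds is $(\frac12+o(1))\sigma d/\sqrt n$, and finding an $\varepsilon$-optimal arm takes $(\frac14+o(1))\sigma^2d^2/\varepsilon^2$ samples. Non-adaptive sampling attains both limits. In regret minimization, we show that Thompson sampling has Bayesian regret at most $vd\sqrt{2T}$ for every prior, set of arms and horizon, where $v^2$ bounds the predictive variance of the rewards. This removes the logarithmic factor from its known guarantees. We further prove that no policy that ignores the horizon can improve on the constant $\sqrt2$.
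\end{abstract}

\section{Introduction}

In a stochastic linear bandit \cite{dani,rus,abbasi}, a learner repeatedly selects an arm from a known set $\cA\subset\R^d$ and receives a noisy reward whose mean is an unknown linear function of the arm. Two objectives are classical. In pure exploration, the learner must recommend a good arm after few samples. In regret minimization, it must collect a large reward while it learns. For the worst set of arms, the simple regret after $n$ rounds is of order $d/\sqrt n$, and the cumulative regret after $T$ rounds is of order $d\sqrt T$.

For several basic problems, such as prediction with expert advice \cite{cb} and estimation over ellipsoids \cite{pinsker}, the worst-case rate is known together with its leading constant. We know of no such result for linear bandits with a general set of arms. The gap is wide: the explicit constant in a recent regret upper bound is $288$ \cite{elim}, against about $1/16$ in the lower bound of \cite{zhang}. Bounds of this precision cannot tell whether adaptive sampling helps in the worst case, whether one should recommend the empirically best arm, or whether a standard algorithm is optimal.

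In this paper, we first settle the question for pure exploration. The minimax simple regret is asymptotic to $\sigma d/(2\sqrt n)$, and the sample complexity of finding an $\varepsilon$-optimal arm is asymptotic to $\sigma^2d^2/(4\varepsilon^2)$. The upper bounds use a fixed design and a regularized decision rule. Recommending the empirically best arm instead can double the regret. The lower bounds hold for all adaptive algorithms, on a random set of about $2^{d/2}$ arms.

We then turn to regret minimization. We prove that unmodified Thompson sampling has Bayesian regret at most $vd\sqrt{2T}$, with no lower-order term, under any prior. For rewards in $[0,1]$, the bound reads $d\sqrt{T/2}$. A matching lower bound shows that $\sqrt2$ is the optimal constant among policies that do not know $T$. By duality, the frequentist minimax regret is at most $(\sqrt2+o(1))\sigma d\sqrt T$ for every set of arms. We do not determine the optimal constant for a known horizon.

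\medskip
{\bf Related work.} Optimal designs were brought to best-arm identification in \cite{soare}, and Gaussian widths in \cite{katz}. A lower bound of order $d/\sqrt n$ on the simple regret appears in \cite{shamir}. The closest work on pure exploration is that of Maiti, Xu and Jamieson \cite{maiti}. They characterize the sample complexity of non-adaptive algorithms up to universal factors, and construct sets on which adaptivity saves a polynomial factor. We show that in the worst case over sets, it saves only a factor $1+o(1)$.

For rewards in $[0,1]$, Russo and Van Roy \cite{russo} bound the Bayesian regret of Thompson sampling by $\sqrt{dTH/2}$, where $H$ is the entropy of the best arm. Our result says that $H$, which may be infinite, can be replaced by $d$. Dong and Van Roy \cite{dong} and Hamidi and Bayati \cite{hamidi} obtain $O(d\sqrt{T\log T})$ for general priors. Gouverneur et al.\ \cite{gouv} obtain $O(d\sqrt T)$ for a two-step variant of the algorithm when the arms form a ball. To our knowledge, it was open whether the logarithm is needed for Thompson sampling itself, with a general prior and set of arms. In the frequentist setting, the rate $d\sqrt T$ was established for ellipsoids in \cite{zhang}. It was recently extended to all compact sets, by phased elimination \cite{elim} and by randomized algorithms \cite{gopalan}. These algorithms are explicit, whereas our frequentist regret bound is an existence statement.

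Several of our tools are classical. The lower bound for pure exploration uses soft covering \cite{wyner}, with the doubly exponential concentration emphasized by Cuff \cite{cuff}. The resulting instance shows an all-or-nothing behavior, as in \cite{reeves}. The regret lower bound uses the quadratic form of the gaps on the sphere, and a trace bound on the information collected orthogonally to the best arm, as do \cite{rus,jedra}. The analysis of Thompson sampling uses the decrease of the posterior covariance, as in \cite{hamidi}, with a different potential.

\section{Model and Objective}

The set of arms $\cA\subset\R^d$ is compact, spans $\R^d$, and is the same in all rounds. In round $t\ge1$, the learner selects $a_t\in\cA$, using past observations and possibly internal randomness. It observes $r_t=\mu^\top a_t+\eta_t$, where $\mu\in\R^d$ is unknown. Unless stated otherwise, the $\eta_t$ are i.i.d.\ $\cN(0,\sigma^2)$ with $\sigma$ known. Let $a^\star_\mu$ be a best arm, with ties broken by a fixed measurable rule, and let $\Delta_\mu(x)=\mu^\top(a^\star_\mu-x)$ for $x\in\R^d$.

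\begin{definition}[Pure exploration]
An algorithm with budget $n$ recommends an arm $\hat a$ after $n$ rounds. An $(\varepsilon,\delta)$-PAC algorithm recommends $\hat a$ at an almost surely finite stopping time $\tau$, and satisfies $\PP_\mu(\Delta_\mu(\hat a)>\varepsilon)\le\delta$ for all $\mu$. We set
\[
\mathfrak r(d,n)=\sup_{\cA}\ \inf_{\text{budget }n}\ \sup_{\mu}\ \E_\mu[\Delta_\mu(\hat a)],
\qquad
\mathfrak N(d,\varepsilon,\delta)=\sup_{\cA}\ \inf_{(\varepsilon,\delta)\text{-PAC}}\ \sup_\mu\ \E_\mu[\tau].
\]
\end{definition}

The regret of a policy is $R_T(\mu)=\E_\mu\sum_{t\le T}\Delta_\mu(a_t)$. Its average under a prior on $\mu$ is denoted by $\BR_T$. Let $\cH_t$ be the $\sigma$-algebra generated by the arms and rewards of the first $t$ rounds. In the Bayesian setting, the noise need not be Gaussian.

\begin{definition}[Regret minimization]\label{def:bayes}
An instance with variance $v^2$ consists of a set of arms, a prior with $\E\|\mu\|^2<\infty$, and reward laws such that, under any policy and for all $t$,
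\[
\E[r_t\mid\mu,\cH_{t-1},a_t]=\mu^\top a_t,\qquad \Var(r_t\mid\cH_{t-1},a_t)\le v^2\qquad\text{a.s.}
\]
A horizon-free policy is defined for all rounds. It may depend on the instance but not on $T$. We set
\[
\mathfrak B(d,v)=\sup_{\text{instances}}\ \inf_{\text{horizon-free}}\ \sup_{T\ge1}\ \BR_T/\sqrt T .
\]
\end{definition}

One can take $v=1/2$ for rewards in $[0,1]$, and $v^2=\sigma^2+B^2$ for Gaussian noise and means in $[-B,B]$. For Gaussian noise, unit arms and the prior $\cN(0,\lambda I)$, one can take $v^2=\sigma^2+\lambda$. Our objective is to find the leading terms of $\mathfrak r$, $\mathfrak N$ and $\mathfrak B$.

\medskip
{\bf Notation.} We write $\|x\|_V^2=x^\top Vx$, and $S^{d-1}$ for the unit sphere. For a matrix $M$, $M^\dagger$ is the pseudo-inverse, $\|M\|_F$ the Frobenius norm, and $\|M\|_*$ the sum of the singular values.

\section{Pure exploration}

We first state the lower bound, and then describe an algorithm that matches it.

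\subsection{Lower bound}

\begin{theorem}\label{th:low}
Let $\gamma\in(0,1/4)$ and let $d\ge d_0(\gamma)$. There are $K\le2^{d/2}e^{\gamma d}$ vectors $z_1,\dots,z_K\in\R^d$ with the following property. Let $\cA=\{z_i/\|z_i\|:i\le K\}$ and $n\ge1$, and let $\mu=\sigma\sqrt{d/n}\,z_J$ with $J$ uniform on $\{1,\dots,K\}$. Then every algorithm with budget $n$ satisfies
\[
\PP\Big(\Delta_\mu(\hat a)>\Big(\frac12-\gamma\Big)\frac{\sigma d}{\sqrt n}\Big)\ge1-\gamma .
\]
\end{theorem}

The proof is in Appendix A. The $z_i$ are independent standard Gaussian vectors, so the best arm has mean close to $\sigma d/\sqrt n$. The budget lets the learner acquire about $d/2$ bits on $\mu$, slightly less than $\log_2K$. As a consequence, the observations are distributed almost as if $\mu$ were a fresh Gaussian vector. In that Gaussian problem, the posterior mean has correlation at most about $1/\sqrt2$ with $\mu$. The arm closest to a typical direction has correlation about $1/\sqrt2$ with it. Multiplying the two suggests that the learner obtains half of the optimal reward.

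The difficulty is that the learner knows the arms. It could try to steer its posterior mean towards one of them, in which case this direction would not be typical. We rule this out by inspecting the posterior mean only at the few times when it has moved appreciably.

\subsection{Sampling rule}

For $n\ge d$, choose $a_1,\dots,a_n\in\cA$ in advance so as to maximize the determinant of $V=\sum_{t\le n}a_ta_t^\top$. Write $\bar n=n-d+1$. The following property of this design is known (see e.g.\ \cite{madan}). Its proof is in Appendix B, with those of the remaining results of this section.

\begin{lemma}\label{lem:design}
For all $a\in\cA$, $\|a\|_{V^{-1}}^2\le d/\bar n$.
\end{lemma}

\subsection{Decision rule}

Let $\hat\mu=V^{-1}\sum_{t\le n}a_tr_t$ be the least-squares estimator, and define
\begin{equation}\label{eq:rule}
\hat x=\argmax_{x\in\mathrm{conv}(\cA)}\Big\{\hat\mu^\top x-\frac{\sigma\sqrt{\bar n}}2\|x\|^2_{V^{-1}}\Big\}.
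\end{equation}
By Carath\'eodory's theorem, $\hat x$ is a convex combination of at most $d+1$ arms. With a fixed budget, we draw $\hat a$ among these arms according to their weights. For a PAC guarantee, we run a second, much smaller design of the same type, and recommend the best of these arms according to its least-squares estimator. In both cases, sampling is non-adaptive.

\begin{proposition}\label{prop:rule}
Let $\xi=\hat\mu-\mu$. For all $\mu$ and every realization of the noise,
\[
\Delta_\mu(\hat x)\le\frac{\|\xi\|_V^2}{4\sigma\sqrt{\bar n}}+\frac{\sigma d}{4\sqrt{\bar n}}-\frac12\xi^\top a^\star_\mu .
\]
\end{proposition}

\subsection{Simple regret and sample complexity}

\begin{theorem}\label{th:pure}
(i) For all $n\ge d$, with $o(1)\to0$ as $d\to\infty$ uniformly in $n$,
\[
\Big(\frac12-o(1)\Big)\frac{\sigma d}{\sqrt n}\le\mathfrak r(d,n)\le\frac{\sigma d}{2\sqrt{n-d+1}} .
\]
(ii) If $d\to\infty$ and $\delta\to0$ with $\log(1/\delta)=o(d)$, then uniformly in $\varepsilon\in(0,\sigma]$,
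\[
\mathfrak N(d,\varepsilon,\delta)=\Big(\frac14+o(1)\Big)\frac{\sigma^2d^2}{\varepsilon^2}.
\]
\end{theorem}

\begin{remark}[The penalty is needed]
Let $\cA$ consist of the basis vector $e_d$ and of all unit vectors orthogonal to it, and let $d$ divide $n$. Then $V=(n/d)I$. Take $\mu=c\,(\sigma d/\sqrt n)\,e_d$ with a fixed $c\in(0,1)$. As $d\to\infty$, the estimated mean of $e_d$ is $(c+o(1))\sigma d/\sqrt n$, while the largest estimated mean among the other arms is $(1+o(1))\sigma d/\sqrt n$, both in probability. The empirically best arm thus has gap $c\sigma d/\sqrt n$ with probability tending to one. For $c$ close to one, this is almost twice the guarantee of (\ref{eq:rule}).
\end{remark}

\section{Regret minimization}

We now work in the setting of Definition \ref{def:bayes}. The lower bound is proved in Appendix C, and the other results in Appendix D.

\subsection{Lower bound}

\begin{theorem}\label{th:lowreg}
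Let $\cA=S^{d-1}$ and $\mu\sim\cN(0,\lambda I)$ with $\lambda>0$, and let the noise be $\cN(0,\sigma^2)$. For every horizon-free policy and every integer $1\le k\le d-2$,
\[
\limsup_{T\to\infty}\frac{\BR_T}{\sqrt T}\ge\frac{\sqrt2\,\sigma(d-k-1)}{1+4k^{-1/4}} .
\]
\end{theorem}

The regret splits exactly into a cost of estimation and a cost of deliberate exploration. The learner also gains information from the movements of its own estimate. We show that these movements are nearly confined to $k$ directions, so that information in all other directions has to be paid for.

\subsection{Algorithm}

In round $t$, Thompson sampling \cite{thompson} draws a parameter from the posterior given $\cH_{t-1}$ and plays its best arm. To analyze it, we follow the uncertainty on the parameter and on the best arm together. Define
\[
S_t=\Cov(a^\star_\mu\mid\cH_{t-1}),\qquad \Sigma_t=\Cov(\mu\mid\cH_{t-1}),\qquad \Phi_t=\big\|S_t^{1/2}\Sigma_t^{1/2}\big\|_* .
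\]
The potential $\Phi_t$ is the (root) fidelity of the two matrices \cite{uhlmann}. Let $\rho_t=\E[\Delta_\mu(a_t)\mid\cH_{t-1}]$ be the expected regret of round $t$. The potential dominates this regret, and it decreases at a rate that depends on both quantities.

\begin{lemma}\label{lem:drift}
Suppose that $v=1$. Under Thompson sampling, $\rho_t\le\Phi_t$, and for all $\alpha>0$,
\[
\E[\Phi_{t+1}\mid\cH_{t-1}]\le(1-2\alpha^2)\Phi_t-\alpha^2\rho_t+2\alpha^3d .
\]
\end{lemma}

\subsection{Regret analysis}

\begin{theorem}\label{th:ts}
On every instance with variance $v^2$, Thompson sampling satisfies $\BR_T\le vd\sqrt{2T}$ for all $T\ge1$. Moreover,
\[
\big(1-O(d^{-1/5})\big)\sqrt2\,vd\le\mathfrak B(d,v)\le\sqrt2\,vd .
\]
\end{theorem}

Since the prior is arbitrary, minimax duality (used in this way in \cite{bubeck}) gives a frequentist bound.

\begin{corollary}\label{cor:minimax}
Let the noise be $\cN(0,\sigma^2)$, and let $\Theta=\{\mu:|\mu^\top a|\le B\text{ for all }a\in\cA\}$. Let $R^\star_T$ be the infimum of $\sup_{\mu\in\Theta}R_T(\mu)$ over policies that know $T$. For every set of arms,
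\[
R^\star_T\le d\sqrt{2(\sigma^2+B^2)T}\quad\text{for all }T,\qquad\text{and}\qquad\limsup_{T\to\infty}\frac{R^\star_T}{\sqrt T}\le\sqrt2\,\sigma d .
\]
\end{corollary}

For $\sigma=B=1$, the first bound is $2d\sqrt T$.

\section{Conclusion}

We have determined the worst-case leading constants of linear bandits in high dimension: $1/2$ for the simple regret, $1/4$ for the sample complexity, and $\sqrt2$ for the Bayesian regret of horizon-free policies. The first two are attained by a fixed design with a regularized recommendation, and the third by Thompson sampling.

Some questions remain. The minimax regret constant for a known horizon is at most $\sqrt2$ by Corollary \ref{cor:minimax}. It is at least $1/2$, by Theorem \ref{th:low} applied to the algorithm that recommends a uniformly chosen past arm. We do not know its value. We also do not know whether a single policy attains the constant $\sqrt2$ for all parameters and all horizons simultaneously. Finally, Theorem \ref{th:pure} does not cover confidence levels with $\log(1/\delta)$ of order $d$ or larger.

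\appendix

\section{Lower bound for pure exploration}

Set $\kappa=\gamma/5<1/20$, $M=2^{d/2}e^{\kappa d}$ and $K=\lceil Me^{\kappa d}\rceil$. In this appendix, $o(1)$ denotes a quantity that tends to zero as $d\to\infty$ for fixed $\kappa$, uniformly in $n$ and in the algorithm.

\subsection{Construction of the arms}

Let $\mathcal P$ be the set of pairs $(m,W)$ with $\|m\|^2\le d$, $W\succeq0$ and $\tr W\le d+1$. The law $\nu_{m,W}=\cN(m,(I+W)^{-1})$ has density
\[
f_{m,W}(z)=\det(I+W)^{1/2}\exp\Big(\tfrac12\|z\|^2-\tfrac12\|z-m\|^2_{I+W}\Big)
\]
with respect to $\cN(0,I)$. Let $G_{m,W}=\{z:\|z\|\le d,\ f_{m,W}(z)\le M\}$.

\begin{lemma}\label{lem:code}
For $d$ large enough, there are non-zero vectors $z_1,\dots,z_K$ spanning $\R^d$ such that, with $x_i=z_i/\|z_i\|$:
\begin{enumerate}
\item[(a)] at least $(1-\kappa)K$ indices satisfy $\|z_i\|\ge(1-\kappa)\sqrt d$;
\item[(b)] for every $u\in S^{d-1}$, at most $d$ indices satisfy $u^\top x_i\ge1/\sqrt2+3\kappa$;
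\item[(c)] for every $(m,W)\in\mathcal P$, $\frac1K\sum_if_{m,W}(z_i)\ge\nu_{m,W}(G_{m,W})-\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw the $z_i$ independently from $\cN(0,I)$. They span $\R^d$ almost surely, and we show that each property holds with probability $1-o(1)$. For (a), each index fails with probability $o(1)$, and Markov's inequality applies.

For (b), fix a unit vector $u$ and let $c=1/\sqrt2+2\kappa$. The variable $(u^\top x_i)^2$ has law $\mathrm{Beta}(\frac12,\frac{d-1}2)$, which is stochastically smaller than $\mathrm{Beta}(1,\frac{d-1}2)$. Hence
\[
p:=\PP(u^\top x_i\ge c)\le(1-c^2)^{(d-1)/2}\le(e^{-5\kappa}/2)^{(d-1)/2},
\]
and $Kp\le1$ for large $d$. The probability that $d$ or more indices satisfy $u^\top x_i\ge c$ is at most $\binom Kdp^d\le1/d!$. A union bound over a $\kappa$-net of the sphere, of size at most $(3/\kappa)^d$, gives (b).

For (c), let $g_{m,W}(z)=\min\{f_{m,W}(z),M\}\mathbf 1\{\|z\|\le d\}$. For $z\sim\cN(0,I)$, we have $\E g_{m,W}(z)\ge\nu_{m,W}(G_{m,W})$ and $\E g_{m,W}(z)^2\le M$. Chernoff's method, with the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives for each fixed $(m,W)$
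\[
\PP\Big(\frac1K\sum_ig_{m,W}(z_i)\le\E g_{m,W}(z)-\frac\kappa3\Big)\le\exp\Big(-\frac{K\kappa^2}{18M}\Big)\le\exp\Big(-\frac{\kappa^2e^{\kappa d}}{18}\Big).
\]
For $\|z\|\le d$, the map $(m,W)\mapsto\log f_{m,W}(z)$ is $O(d^2)$-Lipschitz on $\mathcal P$. So $(m,W)\mapsto g_{m,W}(z)$ is $O(Md^2)$-Lipschitz for every $z$. The set $\mathcal P$ has diameter $O(d)$ and dimension $O(d^2)$, and $M\le e^d$. A net of size $\exp(O(d^3))$ therefore approximates every $g_{m,W}$ uniformly within $\kappa/3$. A union bound over this net proves (c), since $f_{m,W}\ge g_{m,W}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:low}}

Fix the vectors of Lemma \ref{lem:code} and an algorithm. Write $\mu=\sigma\sqrt{d/n}\,z$. After dividing the rewards by $\sigma$, the observations are $y_t=w_t^\top z+\zeta_t$, with $w_t=\sqrt{d/n}\,a_t$ and standard Gaussian noise $\zeta_t$. For the analysis only, we append one more observation of this form, with $w_{n+1}=\hat a$. Let $\cF_t$ be generated by the random seed of the algorithm and $y_1,\dots,y_t$. Let $W_t=\sum_{s\le t}w_sw_s^\top$, so that $\tr W_n=d$ and $\tr W_{n+1}=d+1$.

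We compare two laws for the same algorithm and the same arms. Under $\PP$, $z=z_J$ with $J$ uniform. Under $\QQ$, $z\sim\cN(0,I)$. The posterior under $\QQ$ given $\cF_t$ is $\cN(m_t,C_t)$, where $C_t=(I+W_t)^{-1}$ and $m_t$ is a martingale with $m_0=0$. The first two steps take place under $\QQ$.

\paragraph{Step 1: The posterior mean.} We have $\|m_t\|^2=\E_\QQ[\|z\|^2\mid\cF_t]-\tr C_t$ and $\tr C_t\ge d^2/\tr(I+W_t)$. Since $\Var\|z\|^2=2d$, Doob's inequality shows that $\max_t\E_\QQ[\|z\|^2\mid\cF_t]\le(1+\kappa)d$ with probability $1-o(1)$. On this event,
\begin{equation}\label{eq:norm}
\max_{t\le n}\|m_t\|\le(1/\sqrt2+\kappa)\sqrt d,\qquad\|m_{n+1}\|^2\le d .
\end{equation}
Given $\cF_{t-1}$, the increment $m_t-m_{t-1}$ is a centered Gaussian vector with rank-one covariance $C_{t-1}-C_t\preceq I$. The trace $q_t$ of this covariance satisfies $q_t\le1$ and $\sum_tq_t\le d$. Thus $\E_\QQ\sum_t\|m_t-m_{t-1}\|^4=3\E_\QQ\sum_tq_t^2\le3d$, and with probability $1-o(1)$,
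\begin{equation}\label{eq:jump}
\max_t\|m_t-m_{t-1}\|\le d^{1/3}.
\end{equation}

\paragraph{Step 2: The recommended arm under $\QQ$.} Let $\theta=1/2+3\kappa$ and $\mathcal S_t=\{a\in\cA:m_t^\top a>\theta\sqrt d\}$. Since $(1/\sqrt2+\kappa)(1/\sqrt2+3\kappa)\le\theta$, Lemma \ref{lem:code}(b) and (\ref{eq:norm}) imply that $|\mathcal S_t|\le d$ for all $t\le n$.

We define inspection times as follows. Let $T_0=0$, and let $T_j$ be the first $t\in(T_{j-1},n]$ with $\|m_t-m_{T_{j-1}}\|\ge1$, or $n$ if there is none. Let $\mathcal T$ be the set of these times. It contains $0$ and $n$, and $\{t\in\mathcal T\}\in\cF_t$. By orthogonality of martingale increments,
\[
\sum_j\E_\QQ\|m_{T_j}-m_{T_{j-1}}\|^2=\E_\QQ\|m_n\|^2\le d,
\]
so $\E_\QQ|\mathcal T|\le d+2$.

For an $\cF_t$-measurable unit vector $a$, the variable $(z-m_t)^\top a$ is conditionally centered Gaussian with variance at most one. The probability that it exceeds $d^{1/3}$ for some $t\in\mathcal T$ with $|\mathcal S_t|\le d$ and some $a\in\mathcal S_t$ is therefore at most $(d+2)d\exp(-d^{2/3}/2)$. Hence, with probability $1-o(1)$, (\ref{eq:norm}) and (\ref{eq:jump}) hold together with
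\[
(z-m_t)^\top a\le d^{1/3}\quad\text{for all }t\in\mathcal T,\ a\in\mathcal S_t,\qquad\text{and}\qquad(z-m_n)^\top\hat a\le d^{1/3}.
\]

We work on this event. If $\hat a\notin\mathcal S_n$, then $z^\top\hat a\le\theta\sqrt d+d^{1/3}$. Otherwise, let $T_j$ be the first inspection time with $\hat a\in\mathcal S_{T_j}$. We have $j\ge1$ because $\mathcal S_0$ is empty. Then $m_{T_{j-1}}^\top\hat a\le\theta\sqrt d$, and $\|m_{T_j}-m_{T_{j-1}}\|\le1+d^{1/3}$ by (\ref{eq:jump}). It follows that $z^\top\hat a\le\theta\sqrt d+1+2d^{1/3}$ in both cases. Consequently, the event
\[
\mathcal E=\{y_{n+1}\le\theta\sqrt d+4d^{1/3}\}\in\cF_{n+1}
\]
satisfies $\QQ(\mathcal E)=1-o(1)$.

\paragraph{Step 3: Change of measure.} Write $(m,W)=(m_{n+1},W_{n+1})$. By Bayes' formula, the density of $\PP$ with respect to $\QQ$ on $\cF_{n+1}$ is $\frac1K\sum_if_{m,W}(z_i)$. Since $\nu_{m,W}$ is the posterior of $z$ under $\QQ$, Lemma \ref{lem:code}(c) gives
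\[
\PP(\mathcal E)\ge\QQ(\mathcal E)-\QQ(\|m\|^2>d)-\QQ(z\notin G_{m,W})-\kappa .
\]
The second term is $o(1)$ by (\ref{eq:norm}). For the third, $\log\det(I+W)\le d\log(2+1/d)\le d\log2+1/2$, so
\[
\log f_{m,W}(z)\le\tfrac d2\log2+\tfrac14+\tfrac12\big(\|z\|^2-\|z-m\|^2_{I+W}\big).
\]
Under $\QQ$, both squared norms have the $\chi^2_d$ law. Chebyshev's inequality then gives $\QQ(z\notin G_{m,W})=o(1)$. Thus $\PP(\mathcal E)\ge1-\kappa-o(1)$.

\paragraph{Step 4: The gap under $\PP$.} We have $y_{n+1}=z_J^\top\hat a+\zeta_{n+1}$. By Step 3 and Lemma \ref{lem:code}(a), with probability at least $1-2\kappa-o(1)$, we have both $z_J^\top\hat a\le\theta\sqrt d+5d^{1/3}$ and $\|z_J\|\ge(1-\kappa)\sqrt d$. The best arm is $x_J$, so on this event
\[
\Delta_\mu(\hat a)=\sigma\sqrt{d/n}\,\big(\|z_J\|-z_J^\top\hat a\big)\ge\Big(\frac12-4\kappa-o(1)\Big)\frac{\sigma d}{\sqrt n}.
\]
Since $\gamma=5\kappa$, the theorem follows. \qed

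\section{Upper bounds for pure exploration}

\subsection{Proof of Lemma \ref{lem:design}}

The matrix $V$ is invertible because $\cA$ spans $\R^d$. Let $h=\|a\|^2_{V^{-1}}$ and $h_t=\|a_t\|^2_{V^{-1}}$. Replacing $a_t$ by $a$ multiplies the determinant by $(1-h_t)(1+h)+(a^\top V^{-1}a_t)^2$, and this factor is at most one. We sum over $t$, using $\sum_th_t=d$ and $\sum_t(a^\top V^{-1}a_t)^2=h$. This gives $(n-d)(1+h)+h\le n$, that is, $h\le d/\bar n$. \qed

\subsection{Proof of Proposition \ref{prop:rule}}

Let $\beta=\sigma\sqrt{\bar n}$, $a^\star=a^\star_\mu$ and $w=\hat x-a^\star/2$. The optimality condition for (\ref{eq:rule}) gives $(\hat\mu-\beta V^{-1}\hat x)^\top(a^\star-\hat x)\le0$. Therefore
\[
\Delta_\mu(\hat x)\le\xi^\top(\hat x-a^\star)+\beta\,\hat x^\top V^{-1}(a^\star-\hat x)
=\xi^\top w-\beta\|w\|^2_{V^{-1}}+\frac\beta4\|a^\star\|^2_{V^{-1}}-\frac12\xi^\top a^\star .
\]
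The first two terms sum to at most $\|\xi\|_V^2/(4\beta)$, and Lemma \ref{lem:design} bounds the third. \qed

\subsection{Proof of Theorem \ref{th:pure}}

(i) The lower bound follows from Theorem \ref{th:low}, as $\gamma$ is arbitrary. For the upper bound, $\xi\sim\cN(0,\sigma^2V^{-1})$, so $\E\xi=0$ and $\E\|\xi\|_V^2=\sigma^2d$. Since $\E\Delta_\mu(\hat a)=\E\Delta_\mu(\hat x)$, Proposition \ref{prop:rule} gives the claim.

(ii) For the lower bound, apply Theorem \ref{th:low} with $n=\lfloor(1/2-\gamma)^2\sigma^2d^2/\varepsilon^2\rfloor$ to a PAC algorithm truncated after $n$ rounds. The truncated algorithm recommends an arbitrary arm if $\tau>n$. Its recommendation is $\varepsilon$-optimal with probability at most $\gamma$, so $\PP(\tau\le n)\le\gamma+\delta$. Some $\mu$ thus satisfies $\E_\mu[\tau]\ge(1-\gamma-\delta)n$, and $\gamma$ is arbitrary.

For the upper bound, let $L=\log((2d+4)/\delta)$ and $\omega=(L/d)^{1/4}$, which tends to zero. Use two designs, of sizes $n_i=\bar n_i+d-1$, with
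\[
\bar n_1=\bigg\lceil\frac{\sigma^2(\sqrt d+\sqrt{2L})^4}{4(1-\omega)^2\varepsilon^2}\bigg\rceil,\qquad
\bar n_2=\bigg\lceil\frac{8\sigma^2Ld}{\omega^2\varepsilon^2}\bigg\rceil .
\]
Then $n_1+n_2=(1/4+o(1))\sigma^2d^2/\varepsilon^2$. For the first design, with probability at least $1-2e^{-L}$, we have $\|\xi\|_V\le\sigma(\sqrt d+\sqrt{2L})$ and $-\xi^\top a^\star_\mu\le\sigma\sqrt{2Ld/\bar n_1}$. Proposition \ref{prop:rule} then gives
\[
\Delta_\mu(\hat x)\le\frac{\sigma(\sqrt d+\sqrt{2L})^2}{2\sqrt{\bar n_1}}\le(1-\omega)\varepsilon .
\]
So one of the at most $d+1$ arms that represent $\hat x$ has gap at most $(1-\omega)\varepsilon$. The second estimator is independent of these arms. With probability at least $1-2(d+1)e^{-L}$, it estimates all their means within $\sigma\sqrt{2Ld/\bar n_2}\le\omega\varepsilon/2$. The recommended arm is therefore $\varepsilon$-optimal with probability at least $1-\delta$. \qed

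\section{Regret lower bound -- Proof of Theorem \ref{th:lowreg}}

By rescaling, we may assume that $\sigma=1$. Let $\cF_t$ be generated by $\cH_t$ and the random seed of the policy, so that $a_{t+1}$ is $\cF_t$-measurable. The posterior given $\cF_t$ is $\cN(m_t,\Lambda_t^{-1})$, with $\Lambda_t=\lambda^{-1}I+\sum_{s\le t}a_sa_s^\top$.

\paragraph{Step 1: Decomposition of the regret.} Let $u=\mu/\|\mu\|$. For a random vector $X$, define the Hilbert norm $\wn X^2=\frac12\E[\|\mu\|\,\|X\|^2]$. On the sphere, $\Delta_\mu(a)=\frac12\|\mu\|\,\|a-u\|^2$, so the Bayesian regret of round $t+1$ is $\wn{a_{t+1}-u}^2$.

Let $b_t=m_t/\E[\|\mu\|\mid\cF_t]$. For every bounded $\cF_t$-measurable $X$, we have $\E[\|\mu\|X^\top(u-b_t)]=0$. Thus $b_t$ is the orthogonal projection of $u$ on the $\cF_t$-measurable vectors. Define
\[
\ell_t=\wn{u-b_t}^2,\qquad L_T=\sum_{t=0}^{T-1}\ell_t,\qquad E_T=\sum_{t=0}^{T-1}\wn{a_{t+1}-b_t}^2 .
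\]
By Pythagoras' theorem, $\BR_T=E_T+L_T$, and $\wn{b_t-b_{t'}}^2=\ell_t-\ell_{t'}$ for $t\le t'$. In particular, $\ell_t$ is non-increasing.

\paragraph{Step 2: Information outside $k$ directions.} Fix $T$. Let $h=\lceil T/k\rceil$, $p=d-k$, and $t_j=\min\{jh,T\}$ for $1\le j\le k$, so that $t_k=T$. Let $U$ be an $\cF_T$-measurable $d\times p$ matrix whose columns are orthonormal and orthogonal to $b_{t_1},\dots,b_{t_k}$. For $t<T$, let $t^+\le t+h$ be the smallest $t_j$ larger than $t$. Then
\[
U^\top a_{t+1}=U^\top(a_{t+1}-b_t)+U^\top(b_t-b_{t^+}),
\qquad
\sum_{t<T}\wn{b_t-b_{t^+}}^2\le\sum_{t<T}(\ell_t-\ell_{t+h})\le L_h .
\]
Let $Z=\tr(U^\top\Lambda_TU)$ and $c_0=p\,\E\|\mu\|/(2\lambda)$. Minkowski's inequality gives
\begin{equation}\label{eq:info}
\tfrac12\E[\|\mu\|Z]=c_0+\sum_{t<T}\wn{U^\top a_{t+1}}^2\le c_0+\big(\sqrt{E_T}+\sqrt{L_h}\big)^2 .
\end{equation}

\paragraph{Step 3: Estimation error.} Since $U^\top m_T=0$, the law of $U^\top\mu$ given $\cF_T$ is $\cN(0,\Gamma)$, with $\Gamma=U^\top\Lambda_T^{-1}U\succeq(U^\top\Lambda_TU)^{-1}$. Hence $\tr\Gamma^{-1}\le Z$, and Jensen's inequality gives $\tr\Gamma^{1/2}\ge p\sqrt{p/Z}$. Let $g\sim\cN(0,I_p)$. Its norm and direction are independent, and $\E\|g\|\ge\sqrt{p-1}$ because $\Var\|g\|\le1$. So, for fixed $\Gamma$,
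\[
\E\|\Gamma^{1/2}g\|\ge\E\frac{g^\top\Gamma^{1/2}g}{\|g\|}=\frac{\tr\Gamma^{1/2}}p\,\E\|g\|\ge\frac{p-1}{\sqrt Z}.
\]
Thus $\E[\|U^\top\mu\|\sqrt Z]\ge p-1$. We also have $\E[\|U^\top\mu\|^2/\|\mu\|]=2\wn{U^\top(u-b_T)}^2\le2\ell_T$. The Cauchy--Schwarz inequality and (\ref{eq:info}) yield
\begin{equation}\label{eq:tradeoff}
(p-1)^2\le4\ell_T\Big(c_0+\big(\sqrt{E_T}+\sqrt{L_h}\big)^2\Big).
\end{equation}

\paragraph{Step 4: Using all horizons.} Let $C$ be any real number larger than $\limsup_T\BR_T/\sqrt T$. If there is none, the theorem holds. Set $C'=(1+4k^{-1/4})C$. For large $T$, we have $E_T\le C\sqrt T-L_T$ and $L_h\le C\sqrt h$. The last factor in (\ref{eq:tradeoff}) is then at most
\[
C\sqrt T-L_T+\big(2k^{-1/4}+k^{-1/2}+o(1)\big)C\sqrt T\le C'\sqrt T-L_T .
\]
Let $y=\liminf_TL_T/\sqrt T\in[0,C]$. We obtain $\liminf_T\sqrt T\,\ell_T\ge(p-1)^2/(4(C'-y))$. Summing over rounds gives $y\ge(p-1)^2/(2(C'-y))$. Finally,
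\[
\frac{(p-1)^2}2\le y(C'-y)\le\frac{C'^2}4,
\]
so $C'\ge\sqrt2\,(d-k-1)$. \qed

\section{Thompson sampling}

\subsection{Proof of Lemma \ref{lem:drift}}

Fix $t$. We write $\E_t$, $\Var_t$ and $\Cov_t$ for quantities conditional on $\cH_{t-1}$, and abbreviate $S=S_t$ and $\Sigma=\Sigma_t$. These matrices may be singular. Let $\Pi_S$ and $\Pi_\Sigma$ be the orthogonal projections on their ranges.

\paragraph{Step 1: Balanced coordinates.} Take a compact singular value decomposition $S^{1/2}\Sigma^{1/2}=UDW^\top$, where $D=\mathrm{diag}(s_1,\dots,s_k)\succ0$ and $k\le d$. Then $\Phi_t=\sum_is_i$. Define
\[
P=D^{1/2}U^\top(S^{1/2})^\dagger,\qquad Q=D^{1/2}W^\top(\Sigma^{1/2})^\dagger,\qquad X=Pa^\star_\mu,\qquad Y=Q\mu .
\]
The columns of $U$ and $W$ lie in the ranges of $S$ and $\Sigma$, respectively. It follows that
\begin{equation}\label{eq:bal}
\Cov_t(X)=\Cov_t(Y)=D,\qquad P^\top Q=\Pi_S\Pi_\Sigma .
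\end{equation}
For $g$ in the range of $\Sigma$, we have $S^{1/2}g=UD^{1/2}Qg$, and so
\begin{equation}\label{eq:quad}
g^\top Sg=\sum_js_j(Qg)_j^2 .
\end{equation}

Let $c_i=\Cov_t(X_i,Y_i)$, which satisfies $|c_i|\le s_i$. Given $\cH_{t-1}$, the arm $a_t$ is independent of $\mu$ and has the law of $a^\star_\mu$. The centered versions of $a^\star_\mu$ and $\mu$ lie almost surely in the ranges of $S$ and $\Sigma$. Hence, by (\ref{eq:bal}),
\[
\rho_t=\E_t\big[(a^\star_\mu-\E_ta^\star_\mu)^\top(\mu-\E_t\mu)\big]=\sum_ic_i\le\Phi_t .
\]

Almost surely, the ranges of $S_{t+1}$ and $\Sigma_{t+1}$ are contained in those of $S$ and $\Sigma$. Thus $S_{t+1}^{1/2}\Sigma_{t+1}^{1/2}=(PS_{t+1}^{1/2})^\top(Q\Sigma_{t+1}^{1/2})$. The inequality $\|M^\top N\|_*\le\frac12(\|M\|_F^2+\|N\|_F^2)$ gives
\begin{equation}\label{eq:next}
\Phi_{t+1}\le\frac12\sum_i\big(\Var_{t+1}(X_i)+\Var_{t+1}(Y_i)\big).
\end{equation}

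\paragraph{Step 2: Decrease of the variances.} Let $\psi$ be one of the variables $X_i$ or $Y_i$, and let $g=\Cov_t(\mu,\psi)$. This vector lies in the range of $\Sigma$. The reward $r_t$ is $\cH_t$-measurable, so
\[
\Cov_t(\E_{t+1}\psi,r_t\mid a_t)=\Cov_t(\psi,r_t\mid a_t)=g^\top a_t .
\]
Since $\Var_t(r_t\mid a_t)\le1$, the Cauchy--Schwarz inequality gives $\Var_t(\E_{t+1}\psi\mid a_t)\ge(g^\top a_t)^2$. By the law of total variance, and because $\E_t[a_ta_t^\top]\succeq S$,
\[
\Var_t(\psi)-\E_t\Var_{t+1}(\psi)=\Var_t(\E_{t+1}\psi)\ge g^\top Sg=\sum_js_j\Cov_t(Y_j,\psi)^2,
\]
where the last equality is (\ref{eq:quad}). We keep only the term $j=i$. The decrease is then at least $s_ic_i^2$ for $X_i$, and at least $s_i^3$ for $Y_i$. With (\ref{eq:bal}) and (\ref{eq:next}), this gives
\begin{equation}\label{eq:dec}
\E_t\Phi_{t+1}\le\Phi_t-\frac12\sum_i\big(s_ic_i^2+s_i^3\big).
\end{equation}

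\paragraph{Step 3: Linearization.} We claim that for $s>0$, $|c|\le s$ and $\alpha>0$,
\begin{equation}\label{eq:tangent}
sc^2+s^3\ge2\alpha^2c+4\alpha^2s-4\alpha^3 .
\end{equation}
By homogeneity, take $\alpha=1$. If $s\ge1$, then $sc^2-2c\ge-1/s$, and
\[
s^3-1/s-4s+4=(s-1)^2(s^2+2s-1)/s\ge0 .
\]
If $s<1$, then $c\mapsto sc^2-2c$ is decreasing on $[-s,s]$. The difference of the two sides of (\ref{eq:tangent}) is then at least its value at $c=s$, which is $2(s-1)^2(s+2)\ge0$. This proves the claim. Summing (\ref{eq:tangent}) over the $k\le d$ indices in (\ref{eq:dec}) proves the lemma. \qed

\subsection{Proof of Theorem \ref{th:ts}}

Dividing the rewards and $\mu$ by $v$, we may assume that $v=1$. Let $\phi_t=\E\Phi_t$, which is finite since $\Phi_t\le\frac12(\tr S_t+\tr\Sigma_t)$. Lemma \ref{lem:drift} with $\alpha^2=1/(2t)$ gives
\[
2t\,\phi_{t+1}+\E\rho_t\le2(t-1)\phi_t+d\sqrt{2/t}.
\]
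We sum these inequalities and use $\sum_{s\le t}s^{-1/2}\le2\sqrt t-1$ to obtain
\begin{equation}\label{eq:sum}
\BR_t+2t\,\phi_{t+1}\le\sqrt2\,d\,(2\sqrt t-1).
\end{equation}
In particular, $\BR_1\le\sqrt2\,d$. Suppose that $\BR_t\le d\sqrt{2t}$. Since $\BR_{t+1}\le\BR_t+\phi_{t+1}$, (\ref{eq:sum}) yields
\[
\BR_{t+1}\le\Big(1-\frac1{2t}\Big)\BR_t+\sqrt2\,d\,\frac{2\sqrt t-1}{2t}
\le\sqrt2\,d\Big(\sqrt t+\frac1{2\sqrt t}-\frac1{2t}\Big)\le d\sqrt{2(t+1)} .
\]
The last step uses $\sqrt{t+1}\ge\sqrt t+\frac1{2\sqrt t}-\frac1{8t^{3/2}}$. The regret bound follows by induction.

Thompson sampling is horizon-free, so $\mathfrak B(d,v)\le\sqrt2\,vd$. For the lower bound on $\mathfrak B(d,v)$, apply Theorem \ref{th:lowreg} with $\sigma^2=v^2d/(d+1)$, $\lambda=\sigma^2/d$ and $k=\lfloor d^{4/5}\rfloor$. This instance has variance $\sigma^2+\lambda=v^2$. \qed

\subsection{Proof of Corollary \ref{cor:minimax}}

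Let $\|\mu\|_\cA=\max_{a\in\cA}|\mu^\top a|$, and let $\Theta'$ be a closed ball of radius $b$ for this norm. Every prior on $\Theta'$ defines an instance with variance $\sigma^2+b^2$.

On a finite subset of $\Theta'$, the vectors of regrets of all policies form a bounded convex set, because policies can be mixed. The finite-dimensional minimax theorem and Theorem \ref{th:ts} show that the minimax regret over this subset is at most $d\sqrt{2(\sigma^2+b^2)T}$. Under any policy, the Kullback--Leibler divergence between the laws of the observations for $\mu$ and $\mu'$ is at most $T\|\mu-\mu'\|_\cA^2/(2\sigma^2)$. By Pinsker's inequality, the functions $\mu\mapsto R_T(\mu)$ of all policies are uniformly equicontinuous on $\Theta'$. Taking finer and finer finite nets extends the bound to $\Theta'$. The choice $\Theta'=\Theta$ gives the first claim.

For the second claim, fix $b>0$ and a finite $b/2$-net of $\Theta$ for $\|\cdot\|_\cA$. Spend $\lceil T^{1/4}\rceil$ rounds on the design of Lemma \ref{lem:design}, and let $\mu_0$ be the point of the net closest to $\hat\mu$. With probability $1-o(1/T)$, uniformly in $\mu\in\Theta$, we have $\|\hat\mu-\mu\|_\cA\le b/4$ and hence $\|\mu_0-\mu\|_\cA\le b$. In the remaining rounds, run a policy whose worst-case regret on the ball of radius $b$ around $\mu_0$ is within one of the minimax value. The total regret is at most $d\sqrt{2(\sigma^2+b^2)T}+O(T^{1/4})$. Letting $T\to\infty$ and then $b\to0$ completes the proof. \qed

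\end{document}
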